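# Sealing Quantum Circuits against Injection Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every quantum circuit over a standard universal gate set can be rebuilt so that injecting values into its wires is no more useful than running it. The new circuit has polynomial size, its gates are channels on a bounded number of qubits, and only its outputs are observed. A learner may apply an arbitrary one-qubit channel to every wire at once. Up to exponentially small error, the effect is that of a random injection on the input and output wires alone, distributed independently of the hidden circuit.

Classical probabilistic circuits admit no such compiler. Neither do unitary circuits that expose all their qubits: given the layout, we learn these in polynomial time with one injection per query. In the original model of Kun and Reyzin, with three-qubit unitary gates and measured value injections, we give an exact compiler for Boolean circuits.

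## 1. Introduction

Access to the wires of a classical circuit helps a learner enormously. With value injection queries (VIQs), Angluin et al. (2009b) learn NC¹ in polynomial time, although this class requires exponentially many membership queries. Angluin et al. (2009a) treat probabilistic gates and allow arbitrary functions to be applied to wires. Kun and Reyzin (2015) ask what injections achieve for quantum circuits, and they exhibit a small circuit in which injecting a value randomizes an output.

We show that their example reflects a general fact. Every computation has a quantum implementation on which injections give no advantage over black-box access, however many wires they touch.

The closest results are in cryptography, and each restricts the faults.

- Ishai et al. (2006) protect self-destructing circuits against boundedly many faults per clock cycle, or against unboundedly many resets to 0.
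- Faust et al. (2011) allow faults on all wires, provided each fault fails independently with constant probability. They permit some leakage, and their trusted components grow with the security parameter.
- Dachman-Soled and Kalai (2012) allow faults on a constant fraction of wires, also with leakage.
- Genkin et al. (2014) allow any number of additive faults. Our definition of security is modeled on theirs.

Quantum codes can detect arbitrary qubit-wise tampering (Bergamaschi, 2024; see also Bergamaschi and Boddu, 2023), but their encoders and decoders are trusted and grow as the error shrinks. Quantum fault tolerance protects computations against limited noise (Aharonov and Ben-Or, 2008; Christandl et al., 2024; Breuckmann et al., 2026). Our circuits are stateless, trust only gates of constant size, and limit neither the number nor the type of one-wire faults. We know of no earlier compiler with these properties.

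### Model

A *circuit* is a directed acyclic graph, called its *layout*, with some dangling input and output wires. Each wire carries a qubit, and each gate is a quantum channel (Aharonov et al., 1998). A gate may thus use its own coins and fresh qubits, as a probabilistic gate uses its own coins, and it may discard qubits. A circuit has *arity* $c$ if each gate has at most $c$ incoming and $c$ outgoing wires. We write $\mathcal G$ for the universal gate set consisting of $I,X,H,S$, CNOT, Toffoli, preparing $|0\rangle$, and discarding a qubit.

A *channel injection query* (CIQ) $\Lambda$ assigns a one-qubit channel to every wire. Inserting these channels into a circuit $C$ gives a channel $C^\Lambda$. The learner supplies an input, possibly entangled with its memory, and receives the output qubits. It cannot read internal wires, since it could then do tomography on each gate. A VIQ is a CIQ in which every wire is either left alone or overwritten with a basis state. A *product channel* is a tensor product of one-qubit channels.

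Let $(C_s)$ be a family of circuits with a common layout, and let $\Phi_s$ be the channel computed by $C_s$. The family is *$\varepsilon$-sealed* if for every CIQ $\Lambda$ there is a random pair $(\mathcal A,\mathcal B)$ of product channels, whose distribution does not depend on $s$, such that

$$\big\|\,C_s^\Lambda-\mathbb E\,[\mathcal B\circ\Phi_s\circ\mathcal A]\,\big\|_\diamond\le\varepsilon\qquad\text{for all }s .$$

**Theorem 1** *There is an absolute constant $c$ with the following property. Fix $k$, numbers $n,n'\le k$, and $0<\varepsilon<1/2$. The circuits over $\mathcal G$ with $n$ inputs, $n'$ outputs and at most $k$ gates can be compiled into an $\varepsilon$-sealed family of circuits of arity $c$ and size $k^2\,\mathrm{polylog}(k/\varepsilon)$. The compiler runs in time $\mathrm{poly}(k,\log(1/\varepsilon))$, and each compiled circuit computes exactly the same channel as the original.*

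The model of Kun and Reyzin, which we call the *measured model*, is different. Its gates are three-qubit unitaries, the input is any basis string, VIQs overwrite gate outputs, and the response is a standard-basis measurement of all qubits. We treat it separately in Proposition 2. Our constant $c$ is very large, and we do not know whether Theorem 1 holds with $c=3$.

| circuits | injections | result |
|---|---|---|
| bounded-arity channels | CIQs | every circuit over $\mathcal G$ can be sealed (Theorem 1) |
| measured model | VIQs | every Boolean circuit can be hidden exactly (Proposition 2) |
| bounded-arity classical probabilistic gates | VIQs | sealing can require exponential size (Proposition 8) |
| bounded-arity unitaries, all qubits exposed, known layout | one overwritten wire | learnable in polynomial time (Proposition 9) |

Table 1: When injections help the learner.

## 2. Results

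We begin with the measured model, where one cat state suffices. Sections 2.2–2.4 prove Theorem 1. Sections 2.5 and 2.6 show that it fails with classical wires and with fully exposed unitary circuits.

### 2.1. Boolean circuits can be hidden from measured VIQs

**Proposition 2** *Let $f_s(x)=f(s,x)$, where $f$ has a fan-in-two Boolean circuit of size $k$, counting inputs. In the measured model there are circuits $Q_s$, with a common layout and $O(k)$ qubits and gates, such that:*

*(a) on input $x0\cdots0$ with no injection, the parity of the response is $f_s(x)$;*

*(b) on any input with no injection, the response can be sampled from one value of $f_s$;*

*(c) if anything is injected, the distribution of the response does not depend on $s$.*

**Proof** The learner chooses the initial values of the work bits, so we first neutralize that choice. Let $G_s$ be the usual reversible circuit on $(x,a)$ that leaves $f_s(x)$ in its last bit when $a=0$. The string $s$ enters only through gates that are NOT or the identity. Let $g(x,a)$ be the last bit for general $a$.

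Take two more bits $b,y$. Running $G_s$, a Toffoli gate and $G_s^{-1}$ adds $b\,g(x,a)$ to $y$. We can also add the indicator $[a=0]$ to $b$, using $O(k)$ gates and $O(k)$ further bits that start in arbitrary states and are restored (Barenco et al., 1995, Lemma 7.2). Alternate these two operations, doing each twice. Only $y$ changes, and it becomes

$$y'=y\oplus[a=0]\,f_s(x).$$

Next add a reference bit $r$, and store each bit $u_i$ of this circuit as $w_i=u_i\oplus r$. A NOT is unchanged. A CNOT from $u_i$ to $u_j$ becomes the three-bit gate that adds $w_i\oplus r$ to $w_j$. The transposition $000\leftrightarrow111$ is unchanged, and the Toffoli gate is conjugate to it by NOTs and CNOTs. So the whole computation runs in this representation with three-bit gates.

The circuit $Q_s$ applies $H$ to $r$ and then a CNOT from $r$ to each other qubit, which thereby *joins* $r$. It runs the computation above, applies the phase $(-1)^{r(w_y\oplus r)}$, and ends with $H$ on every qubit. Merge the first $H$ and the first two CNOTs into one gate, and pad smaller gates with qubits that have already joined.

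On input $(r_0,u)$ with no injection, the state before the final Hadamards is

$$\tfrac1{\sqrt2}\big(|0,u'\rangle+(-1)^{r_0\oplus y'}|1,\overline{u'}\rangle\big),$$

where $u'$ is the result of the computation and the bar denotes complement. The response is a uniform string of parity $r_0\oplus y'$. This proves (a) and (b).

Now suppose some qubit is overwritten before its final Hadamard. We may postpone all final Hadamards until after such injections. Just before the first injection, the state is a superposition of two basis strings that differ on every joined qubit. Overwriting one of these qubits leaves a mixture of basis states. It remains such a mixture until the final Hadamards, so the measured bits are independent and uniform, except those overwritten afterwards.

If qubits are overwritten only after their final Hadamards, then at least one bit of a uniform string of given parity is erased, and the others are again uniform. This proves (c). ■

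For $f_s(x)=[x=s]$, learning $Q_s$ to behavioral equivalence with $\ell_1$ error below 1 identifies $s$. Hence the measured model requires $2^{\Omega(k)}$ VIQs.

This proof depends on injections being unable to create superpositions. General CIQs need another construction.

### 2.2. A cable whose failures do not depend on its contents

We will replace each wire by a *cable* of constantly many wires that detects tampering. Detection alone is not enough. If the chance of rejection depended even slightly on the data, repeated queries could measure that dependence and so read the wire. We make the chance exactly independent of the data.

The first step uses the dual-rail idea of Ishai et al. (2006). As in Bergamaschi and Boddu (2023), it rests on the inability of local operations to create entanglement.

**Lemma 3** *For all $q,M\ge2$ there is an encoding of $\mathbb Z_q$ into qubits, with a decoder that outputs a message or rejects. Without injection the decoder is always correct. Under any product channel:*

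*(a) all messages have the same probability of acceptance;*

*(b) each message is decoded to a different message with probability at most $2/M$;*

*(c) the all-zero state is accepted with probability at most $1/M$.*

**Proof** Choose $t$ with $Mq2^{-t}\le1/M$. A *rail* consists of $t$ pairs of qubits. It is *lit* if every pair is a singlet, and *dark* if every qubit is $|0\rangle$. To test a rail, measure the projector onto the lit state. An undisturbed dark rail never passes. A product channel maps a dark rail to a product state, and a product state of two qubits has fidelity at most $1/2$ with the singlet. So a dark rail always passes with probability at most $2^{-t}$.

To encode $z$, choose uniform $z_1,\dots,z_M\in\mathbb Z_q$ with sum $z$. Send $M$ slots of $q$ rails each, lighting only rail $z_i$ in slot $i$.

The decoder tests all rails. A slot is *legible* if one of its rails passes. Its reading is the index of the first such rail, or 0 if there is none. The decoder picks a uniform $j\in[M]$ and rejects if some slot *other than $j$* is illegible. Otherwise it outputs the sum of the readings.

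For fixed $j$, acceptance depends only on the slots $i\ne j$. Their shares are uniform and independent whatever $z$ is, which gives (a).

Except with probability $1/M$, no dark rail passes. This gives (c). When no dark rail passes, a wrong output requires that exactly one slot be illegible and that $j$ be this slot. That has probability at most $1/M$, which gives (b). ■

A cable will carry either a qubit or a failure symbol $\bot$, with no coherence between the two cases. We combine Lemma 3 with the quantum one-time pad (Ambainis et al., 2000) and with trap qubits, as in Broadbent et al. (2013).

**Lemma 4** *For every $\gamma>0$ there are an integer $m$, a channel $\mathrm{Enc}$ from a qubit or $\bot$ to $m$ qubits, and a channel $\mathrm{Dec}$ in the other direction, such that $\mathrm{Dec}\circ\mathrm{Enc}$ is the identity. For every product channel $\Lambda$, the map $\mathrm{Dec}\circ\Lambda\circ\mathrm{Enc}$ has the form*

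$$\rho\mapsto a\rho+b\,\mathcal N(\rho)+(1-a-b)\,\mathrm{tr}(\rho)\,\bot,\qquad\quad \bot\mapsto b'\sigma+(1-b')\bot .$$

*Here $\mathcal N$ is a one-qubit channel, $\sigma$ is a one-qubit state, all coefficients are nonnegative constants, and $b,b'\le\gamma$.*

**Proof** Take $M\ge\max(2,6/\gamma)$. Encode $\bot$ as the all-zero state. To encode $\rho$, draw a uniform Pauli matrix $P\in\{I,X,Y,Z\}$ and an independent uniform key $\kappa=(j,\phi_1,\dots,\phi_M)$. Here $j\in[M]$, and each $\phi_i$ is one of the six eigenstates of $X,Y,Z$. Put $P\rho P$ in position $j$ of an $M$-qubit register, and put the trap $\phi_i$ in each position $i\neq j$. Append separate encodings of $P$ and $\kappa$ from Lemma 3.

The decoder obtains $P'$ and $\kappa'=(j',\phi'_1,\dots,\phi'_M)$, and tests each position $i\ne j'$ against $\phi_i'$. If anything rejects, it outputs $\bot$. Otherwise it applies $P'$ to position $j'$ and outputs that qubit. Correctness is clear, and Lemma 3(c) gives the claim about $\bot$.

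Fix $\Lambda$. Let $W_1(P'|P)$ and $W_2(\kappa'|\kappa)$ be the probabilities that the two keys are accepted with the indicated values. By Lemma 3(a), their row sums are constants $w_1,w_2$. Let $\mathcal T_{\kappa,\kappa'}$ be the completely positive map that embeds a qubit according to $\kappa$, applies $\Lambda$, passes the tests of $\kappa'$, and returns position $j'$. The accepting part of the cable is

$$\mathcal K(\rho)=\mathbb E_{P,\kappa}\sum_{P',\kappa'}W_1(P'|P)\,W_2(\kappa'|\kappa)\;P'\,\mathcal T_{\kappa,\kappa'}(P\rho P)\,P' .$$

On taking the trace, the sum over $P'$ gives $w_1$, and the average over $P$ turns any state $\rho$ into $I/2$. Thus $\mathrm{tr}\,\mathcal K(\rho)$ is the same for all states $\rho$.

Let $v_i=\max(w_i-2/M,0)$. By Lemma 3(b), $W_i$ is $v_i$ times the identity matrix plus a nonnegative remainder. The terms of $\mathcal K$ involving a remainder are completely positive, with total trace at most $w_1w_2-v_1v_2\le4/M$.

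For the remaining term, let $\bar\Lambda_i$ be the Pauli twirl of the channel on position $i$. It applies a nonidentity Pauli with some probability $e_i$. The six trap states are permuted by Paulis, and each nonidentity Pauli flips four of them. So a random trap in position $i$ fails with probability $2e_i/3$, and the remaining term equals

$$\frac{v_1v_2}{M}\sum_j\Big(\prod_{i\ne j}\big(1-\tfrac23e_i\big)\Big)\bar\Lambda_j .$$

Its nonidentity Paulis have total weight at most

$$\frac{3}{2M}\sum_j\tfrac23e_j\prod_{i\ne j}\big(1-\tfrac23e_i\big)\le\frac3{2M},$$

because the sum is the probability that exactly one of $M$ independent events occurs.

Let $a$ be the weight of the identity in this term. Then $\mathcal K-a\cdot\mathrm{id}$ is completely positive and multiplies every trace by the same constant $b\le6/M$. It is therefore $b$ times a channel. ■

### 2.3. Sparse faults can be pushed to the inputs and outputs

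Cables still let a small fraction of faults through. Fault tolerance corrects them, but we need more than correctness: the errors left on the output must not remember which gates were applied. Kapourniotis et al. (2025) address a related kind of leakage. We adapt the level reduction of Aliferis et al. (2006), doubling every error correction so that one copy runs without faults and erases the syndrome.

We use the standard one-fault gadgets, in the form that needs no measurements or reliable classical computation (Aharonov and Ben-Or, 2008). A faulty gate is replaced by an arbitrary channel on the same wires.

**Fact 5** *There are an isometric encoding $E$ of a qubit into a block of $r$ qubits, a correction circuit $R$ on one block, and a circuit $\bar g$ on blocks for each $g\in\mathcal G$, with the following properties. The circuits $R$ and $\bar g$ are over $\mathcal G$, and $\bar I,\bar X$ apply $I,X$ to each qubit of a block.*

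*(i) Without faults, $R$ maps every state into the code space.*

*(ii) Start with encoded inputs. Apply at most two copies of $R$ to each block, then $\bar g$, then at most two copies of $R$ to each block, with at most one faulty gate in total. Finish with a fault-free $R$ on each block. The resulting channel is $g$ followed by encoding.*

Pad $R$ with identities so that each of its lines contains a gate. Fix a channel $D$ with $D\circ E=\mathrm{id}$.

A *programmed circuit* is a circuit over $\mathcal G$ with some *secret* one-qubit gates, each equal to $I$ or $X$ according to a bit of $s$. We give each input and output qubit its own extra vertex, called a *terminal*, which is initially the identity. Terminals do not count as gates.

The *encoding* $C'$ of a programmed circuit $C$ replaces each internal wire by a block and each gate $g$ by a *gadget*. The gadget consists of two copies of $R$ on each input block, then $\bar g$, then two copies of $R$ on each output block. Input terminals additionally apply $E$ to their outgoing wires, and output terminals apply $D$ to their incoming blocks. The secret gates of $C'$ are those in $\bar g$ for secret $g$. Then $C'$ is a programmed circuit computing the same channel as $C$. Let $A$ bound the number of gates in a gadget.

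For a set $F$ of gates, an *$F$-faulty version* of a programmed circuit replaces the gates in $F$, and all terminals, by arbitrary channels. A wire with both ends among the replaced vertices may carry any finite-dimensional system. We require that *only the channels at secret gates depend on $s$*. A random set $F$ is *$p$-sparse* if $\Pr[T\subseteq F]\le p^{|T|}$ for every set $T$.

**Lemma 6** *To each set $F$ of gates of $C'$ one can assign a set $F^*$ of gates of $C$ such that:*

*(a) every $F$-faulty version of $C'$ computes, for all $s$, the same channel as some $F^*$-faulty version of $C$;*

*(b) if $F$ is $p$-sparse with $p\le p_0=2^{-294A}$, then $F^*$ is $p^{8/7}$-sparse.*

**Proof** The *load* of a gate of $C$ is the number of elements of $F$ in its gadget. Two gates are neighbors if a wire joins them. Among the gates of load 1, choose a maximal independent set by a fixed greedy rule. Call its members, and the gates of load 0, *good*. Let $F^*$ contain the remaining gates. Two neighboring good gates have total load at most 1.

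(a) For each good gate and each of its wires, one of the gadget's two copies of $R$ on that wire is fault-free. Choose such a copy and mark the block leaving it. This block consists of ordinary qubits, and by Fact 5(i) it lies in the code space. So we may insert $D$ followed by $E$ at each mark without changing the channel. Cut the circuit at the single qubit between $D$ and $E$.

The piece between the input marks and output marks of a good gate $g$ contains at most one fault. It ends with a fault-free $R$ and a $D$ on each output. By Fact 5(ii) it computes exactly $g$.

The piece between the two marks on a wire joining good gates also contains at most one fault. By Fact 5(ii) with $g=I$, it computes the identity.

What remains are the terminals, the gadgets of $F^*$, and the stretches that connect them to the marks of good neighbors. Absorb each stretch into the terminal or gadget of $F^*$ that it touches. This defines channels for the terminals of $C$ and the gates of $F^*$. Only wires between two such vertices carry more than a qubit. The absorbed stretches consist of copies of $R$, $E$ and $D$, and contain no secret gates. Hence only the channels at secret gates depend on $s$.

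(b) Suppose $T\subseteq F^*$. Each gate of $T$ either has load at least 2, or has load 1 and a good neighbor of load 1. A gate has at most six neighbors. So the gadgets of $T$ and its neighbors contain at least $7|T|/6$ elements of $F$. These gadgets have at most $7A|T|$ gates in total. A union bound over subsets of them gives

$$\Pr[T\subseteq F^*]\le2^{7A|T|}\,p^{7|T|/6}\le p^{8|T|/7}.\qquad■$$

### 2.4. Every quantum circuit can be sealed

**Proof of Theorem 1** We first express all the given circuits as one programmed circuit $C$ of size $K=O(k^2)$. Move preparations to the start and discards to the end, so that $2k$ memory qubits suffice. For each of the $k$ steps and each unitary in $\mathcal G$, apply that unitary to fresh dummy qubits. Before and after it, place controlled swaps between each dummy and each memory qubit. Their controls are prepared as $X^{s_i}|0\rangle$. A last round of controlled swaps selects the outputs, and everything else is discarded. Each given circuit computes the channel $\Phi_s$ of $C$ for a suitable program $s$.

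*The construction.* Encode $C$ a total of $\ell$ times, where $\ell=O(\log\log(K/\varepsilon))$ satisfies

$$K\,p_0^{(8/7)^\ell}\le\varepsilon/2 .$$

The resulting circuit $C^{(\ell)}$ has size $K\,\mathrm{polylog}(K/\varepsilon)$. Write its terminals as trees of $E$ and $D$ gates.

Now replace every internal wire, including those in the trees, by a cable from Lemma 4 with $\gamma=p_0/6$. Each gate $g$ becomes a single gate that first decodes its incoming cables. If all of them yield qubits, it applies $g$ and encodes the outputs. Otherwise it discards its data and encodes $\bot$ on every outgoing cable. The external wires remain bare qubits, and an external output carries $|0\rangle$ in place of $\bot$.

Call the result $\widehat C_s$. Its arity is at most $c=m\max(3,r)$, its layout does not depend on $s$, and it computes $\Phi_s$ exactly.

*Removing the cables.* Fix a CIQ $\Lambda$. By Lemma 4, the channel on each cable is a mixture described by two independent random choices.

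- A qubit is *passed*, *corrupted* by $\mathcal N$, or *rejected*, with probabilities $a$, $b$ and $1-a-b$.
- The symbol $\bot$ is *forged* into $\sigma$ or *kept*, with probabilities $b'$ and $1-b'$.

Let $\omega$ record both choices for all cables. Different cables are independent, and the distribution of $\omega$ depends only on $\Lambda$. Writing $\widehat C_s^{\,\omega}$ for the channel obtained with these choices, we have $\widehat C_s^\Lambda=\mathbb E_\omega\,\widehat C_s^{\,\omega}$.

Fix $\omega$. Call a gate *dead* if it receives a $\bot$, and *live* otherwise. By induction in topological order, the set of dead gates is determined by $\omega$. It does not depend on the input or on $s$.

Define a *shadow circuit* on the bare wires of $C^{(\ell)}$, with the terminals written as trees. Every gate, dead or live, acts normally. We make only these changes:

- A corrupted wire leaving a live gate gets its channel $\mathcal N$.
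- A forged wire leaving a dead gate is overwritten with its state $\sigma$.
- An external output of a dead gate is overwritten with $|0\rangle$.
- The external wires then receive their channels from $\Lambda$.

Every wire from a dead gate to a live gate is forged. So in the shadow circuit, everything that leaves the set of dead gates is overwritten. Because gates preserve trace, we may delete the dead gates and discard their inputs. The same is true in $\widehat C_s^{\,\omega}$, and the circuits that remain are identical. Thus the shadow circuit computes $\widehat C_s^{\,\omega}$.

*Removing the faults.* Let $F$ be the set of gates of $C^{(\ell)}$ having an outgoing wire for which $\omega$ chose "corrupted" or "forged". Each gate belongs to $F$ independently, with probability at most $3\cdot2\gamma=p_0$. Absorb the changes inside the trees, on wires leaving them, and on external wires into the terminals. The shadow circuit is then an $F$-faulty version of $C^{(\ell)}$.

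Apply Lemma 6 a total of $\ell$ times. We obtain an equivalent faulty version of $C$, whose fault set is empty except with probability $\varepsilon/2$. When it is empty,

$$\widehat C_s^{\,\omega}=\mathcal B_\omega\circ\Phi_s\circ\mathcal A_\omega ,$$

where $\mathcal A_\omega$ and $\mathcal B_\omega$ are the products of the one-qubit channels at the terminals. These do not depend on $s$. For the other values of $\omega$, take both to be the identity. Any two channels have diamond distance at most 2, so averaging over $\omega$ gives error at most $\varepsilon$. ■

**Corollary 7** *A learner making $T$ adaptive CIQs to a compiled circuit can be simulated, with error at most $T\varepsilon$, using $T$ black-box calls to the original channel. In particular, there is a family of circuits with constant arity, size $\mathrm{poly}(n)$ and known layout that computes the point functions on $n$ bits, and for which identifying the function takes $\Omega(2^n)$ CIQs.*

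**Proof** Replace the queries one at a time by their simulations. For the second claim, compile the channels that measure $x$ and output $[x=z]$, with $\varepsilon=2^{-n}$. A call to such a channel can be simulated by one membership query. So $T$ CIQs find a uniform $z$ with probability at most $(T+1)2^{-n}+T\varepsilon$. ■

### 2.5. Classical circuits cannot be sealed

A *classical* circuit carries bits on its wires and may have arbitrary probabilistic gates. Its weakness is that every intermediate state is a mixture of states that the learner can inject. We use this in a gate replacement argument in the spirit of Angluin et al. (2009b).

**Proposition 8** *Fix $c$. Let $C_z$, for $z\in\{0,1\}^n$, and $C_*$ be classical circuits of arity $c$ with a common layout of $k$ gates. Suppose $C_z$ computes $[x=z]$ and $C_*$ computes 0. If this family is $\frac1{10k}$-sealed, even against VIQs alone, then $k=2^{\Omega(n)}$.*

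**Proof** Put $\varepsilon=1/(10k)$. An experiment $e$ is an input string together with a VIQ, and $C_z(e)$ is the probability of output 1. Sealing gives a distribution $\mu_e$ on inputs with

$$|C_z(e)-C_*(e)|\le\varepsilon+\mu_e(z).$$

Call $z$ *exceptional* for $e$ if this difference exceeds $2\varepsilon$. At most $1/\varepsilon$ strings are exceptional for each $e$.

Fix $z$ and run $C_*$ on input $z$. Replace its gates by those of $C_z$ in topological order. The probability of output 1 goes from 0 to 1, so replacing some gate $i$ raises it by at least $1/k$. By averaging, there is an assignment $\alpha$ to the inputs and to the outputs of earlier gates such that

$$\sum_v\big(P_z(v)-P_*(v)\big)\,C_*(\alpha,v)\ge1/k. \tag{1}$$

Here $P_z$ and $P_*$ are the output distributions of gate $i$ in the two circuits, on the input $\beta$ that $\alpha$ gives it. The experiment $(\alpha,v)$ injects $\alpha$ and also sets the outputs of gate $i$ to $v$.

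Sort the strings $z$ into classes by $i$, by $\beta$, and by $P_z$ rounded down to multiples of $2^{-c}/(2k)$. There are $(2k)^{O(1)}$ classes. In a given class, fix the assignment $\alpha$ of one member. With this $\alpha$, the left side of (1) is at least $1/(2k)$ for every member $z$. But that expression equals

$$C_z(\alpha)-C_*(\alpha)+\sum_vP_z(v)\big(C_*(\alpha,v)-C_z(\alpha,v)\big).$$

This is at most $4\varepsilon<1/(2k)$ unless $z$ is exceptional for one of the at most $2^c+1$ experiments involved. So each class has at most $10k(2^c+1)$ members, and $2^n\le(2k)^{O(1)}$. ■

### 2.6. Learning unitary circuits whose qubits are all exposed

The gates of Theorem 1 create and discard qubits. If no qubit is hidden in this way, very weak injections suffice at any depth. We peel off gates one at a time, as Fefferman et al. (2024) do for shallow random circuits. The point of the proof is that the errors only add.

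**Proposition 9** *Fix $c$. Let $C$ have a known layout of $k$ unitary gates of arity $c$, on $n\le ck$ qubits that are all inputs and outputs. Using quantum inputs, unmeasured outputs, and VIQs that each overwrite at most one wire, a quantum learner can find a circuit within diamond distance $\varepsilon$ of $C$. It succeeds with probability at least $2/3$ in time $\mathrm{poly}(k,1/\varepsilon)$.*

**Proof** Let $\|\cdot\|_2$ be the normalized Frobenius norm and $\|\cdot\|$ the operator norm. Run $C$ on halves of $n$ Bell pairs. Let $|J\rangle$ be the resulting state with no injection, and $\rho_v$ the state when wire $v$ is overwritten with 0.

Conjugate the three nonidentity Paulis on $v$ forward to the output, and let $\Pi_v$ be the orthogonal projection onto their span. For a traceless Hermitian operator $Y$ on the output, view $\Pi_vY$ as a $2\times2$ matrix $Y_v$. The injection has Kraus operators $|0\rangle\langle b|$, and $Y_v^2$ is a scalar. Therefore

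$$\langle J|Y\rho_vY|J\rangle=\tfrac14\sum_b|\langle b|Y_v|0\rangle|^2=\tfrac14\|\Pi_vY\|_2^2. \tag{2}$$

The projections $\Pi_v$ do not change if we move one-qubit unitaries across wires in our description of $C$, and we do so freely.

Learn the gates from last to first. Let $V$ be the product of the gates treated so far, and let our hypothesis for it be $\widehat V=Ve^{iL}$, with $L$ Hermitian. Put $e=\|L\|_2$ and $\delta=\|L\|$. Initially $L=0$.

Let $G$ be the next gate. For each of its input wires $v$, estimate the quadratic form (2) to accuracy $\eta$ on the operators $Y=\widehat VY_0\widehat V^\dagger$, where $Y_0$ acts on the qubits of $G$. Expanding $Y_0$ in Paulis reduces this to constantly many quantities, each estimated by a Hadamard test with a controlled swap of $|J\rangle$ and $\rho_v$.

Let $L_0$ be the orthogonal projection of $L$ onto the operators on those qubits. The same projection takes $e^{iL}Y_0e^{-iL}$ to $Y_0+i[L_0,Y_0]+O(\delta^2)$ when $\|Y_0\|\le1$. So, up to $O(\delta^2+\eta)$, we have measured the forms associated with the input wires of the gate $e^{-iL_0}G$.

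These forms determine a gate up to one-qubit unitaries on its inputs. They do so with a Lipschitz inverse, because an orbit of a compact Lie group is a smoothly embedded copy of the quotient by the stabilizer. A grid search in constant dimension therefore finds $\widehat G$ such that, after moving one-qubit unitaries across the input wires,

$$\|\widehat G-e^{-iL_0}G\|=O(\delta^2+\eta).$$

The new error is

$$G^\dagger e^{iL}\widehat G=I+iG^\dagger(L-L_0)G+O(\delta^2+\eta).$$

We have $\|L-L_0\|_2\le e$ and $\|L_0\|\le2^{c/2}e$. Hence the new parameters satisfy

$$e'\le e+O(\delta^2+\eta),\qquad\delta'\le\delta+O(e+\delta^2+\eta).$$

Take $\eta$ to be a sufficiently small constant times $\varepsilon/k^4$. By induction, $e=O(k\eta)$, $\delta=O(k^2\eta)$ and $\delta^2\le\eta$ throughout. At the end, $\widehat V^\dagger C$ is within $\delta$ of a product of one-qubit unitaries. Learn each factor by tomography to accuracy $O(k^2\eta)$. The total error is $O(k^3\eta)\le\varepsilon$. Polynomially many repetitions make all the estimates succeed together with probability at least $2/3$. ■

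## References

Dorit Aharonov and Michael Ben-Or. Fault-tolerant quantum computation with constant error rate. *SIAM J. Comput.*, 38(4):1207–1282, 2008.

Dorit Aharonov, Alexei Kitaev, and Noam Nisan. Quantum circuits with mixed states. In *STOC*, 1998.

Panos Aliferis, Daniel Gottesman, and John Preskill. Quantum accuracy threshold for concatenated distance-3 codes. *Quantum Inf. Comput.*, 6(2):97–165, 2006.

Andris Ambainis, Michele Mosca, Alain Tapp, and Ronald de Wolf. Private quantum channels. In *FOCS*, 2000.

Dana Angluin, James Aspnes, Jiang Chen, David Eisenstat, and Lev Reyzin. Learning acyclic probabilistic circuits using test paths. *J. Mach. Learn. Res.*, 10:1881–1911, 2009a.

Dana Angluin, James Aspnes, Jiang Chen, and Yinghua Wu. Learning a circuit by injecting values. *J. Comput. System Sci.*, 75(1):60–77, 2009b.

Adriano Barenco et al. Elementary gates for quantum computation. *Phys. Rev. A*, 52:3457–3467, 1995.

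Thiago Bergamaschi. Pauli manipulation detection codes and applications to quantum communication over adversarial channels. In *EUROCRYPT*, 2024.

Thiago Bergamaschi and Naresh Goud Boddu. On split-state quantum tamper detection and non-malleability. arXiv:2311.16009, 2023.

Nikolas P. Breuckmann, Louis Golowich, and Umesh Vazirani. Fault-tolerant quantum computation with adversarial errors. arXiv:2608.16857, 2026.

Anne Broadbent, Gus Gutoski, and Douglas Stebila. Quantum one-time programs. In *CRYPTO*, 2013.

Matthias Christandl, Omar Fawzi, and Ashutosh Goswami. Fault-tolerant quantum input/output. arXiv:2408.05260, 2024.

Dana Dachman-Soled and Yael Tauman Kalai. Securing circuits against constant-rate tampering. In *CRYPTO*, 2012.

Sebastian Faust, Krzysztof Pietrzak, and Daniele Venturi. Tamper-proof circuits: How to trade leakage for tamper-resilience. In *ICALP*, 2011.

Bill Fefferman, Soumik Ghosh, and Wei Zhan. Anti-concentration for the unitary Haar measure and applications to random quantum circuits. arXiv:2407.19561, 2024.

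Daniel Genkin, Yuval Ishai, Manoj Prabhakaran, Amit Sahai, and Eran Tromer. Circuits resilient to additive attacks with applications to secure computation. In *STOC*, 2014.

Yuval Ishai, Manoj Prabhakaran, Amit Sahai, and David Wagner. Private circuits II: Keeping secrets in tamperable circuits. In *EUROCRYPT*, 2006.

Theodoros Kapourniotis, Dominik Leichtle, Luka Music, and Harold Ollivier. Plugging leaks in fault-tolerant quantum computation and verification. arXiv:2510.03227, 2025.

Jeremy Kun and Lev Reyzin. Open problem: Learning quantum circuits with queries. In *COLT*, JMLR Workshop and Conference Proceedings 40, 2015.
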